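# Exact Removal of Multiplier Degeneracy from Polyhedral Generalized Equations

Claude

*Autonomous unpublished manuscript*

A generalized equation over a polyhedron may be strongly regular, but its Kuhn–Tucker system is not if the binding constraints are linearly dependent. We construct, for any fixed feasible system of linear inequalities, an enlarged multiplier system with one positive parameter. Its solutions correspond one to one with those of the generalized equation, whatever the function in that equation. If Robinson's Schur complement condition holds at a solution, the enlarged system is strongly regular there for all small values of the parameter. When the derivative is symmetric, this covers every strongly regular solution. The number of variables is polynomial in the dimensions and in the logarithm of a condition number of the constraint matrix, and for rational data the system is computable in polynomial time. We give applications to nonlinear and quadratic programming and to projections of polyhedra.

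## 1. Introduction

We study the generalized equation

$$0\in f(x)+\partial\psi_C(x),\qquad C:=\{x\in\mathbf R^n\mid Bx\le b\},\tag{1.1}$$

where $f$ maps an open subset of $\mathbf R^n$ to $\mathbf R^n$, $B$ is a nonzero $m\times n$ matrix, $C$ is nonempty, and $\partial\psi_C$ is its normal cone operator. The usual way to turn (1.1) into a complementarity problem is to introduce multipliers:

$$0=f(x)+B^Ty,\qquad 0\in b-Bx+\partial\psi_{\mathbf R^m_+}(y).\tag{1.2}$$

In the paper that introduced strong regularity, Robinson observed that this step can destroy the property [10, §4]. His example minimizes a linear function over the epigraph of the maximum norm in the plane, and there (1.1) is strongly regular while (1.2) is not. In fact (1.2) is never strongly regular when the binding rows of $B$ are dependent. A small perturbation makes all their multipliers positive, and one can then move along the dependence. At a vertex lying on more than $n$ facets, no choice of defining inequalities avoids this. The question left by the example is whether such a set admits some other explicit formulation that keeps the regularity of the implicit one.

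We show that it does, for the class of problems covered by Robinson's sufficient condition. We append further variables $h$ to the multipliers, write $z=(y,h)\in\mathbf R^N$, and replace (1.2) by

$$0=f(x)+B^Ty,\qquad 0\in\begin{bmatrix}b-Bx\\0\end{bmatrix}+t\nabla Q(z)+\partial\psi_{\mathbf R^N_+}(z).\tag{1.3}$$

Here $t>0$, and $Q$ is a quadratic function depending only on $B$ and $b$. We prove that $Q$ can be chosen with three properties.

1. For every $f$ and every $t>0$, each solution of (1.1) extends to exactly one solution of (1.3), and (1.3) has no other solutions.
2. If the Schur complement condition of [10, Corollary 3.2] holds at a solution of (1.1), then (1.3) is strongly regular at the corresponding solution for all small $t$. When $f'$ is symmetric at that solution, the condition is equivalent to strong regularity of (1.1).
3. The number $N$ is bounded by a polynomial in $m$, $n$ and the logarithm of a condition number of $B$. For rational data, $Q$ is computable in deterministic polynomial time.

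No constraint qualification is imposed on $Bx\le b$. As in the implicit formulation, however, $C$ is held fixed: if $b$ is changed and $Q$ is not, (1.3) need not describe the new polyhedron. The general construction is large and may be badly conditioned, and we make no claim for its numerical efficiency.

In §2 we isolate what is required of $Q$ and prove the first two properties. In §3 we construct $Q$, leaving one lemma to the appendix. In §4 we give applications, repair Robinson's example by changing two matrix entries, and show that the variables $h$ cannot in general be omitted.

We end this section with a comparison to earlier work. The necessity of linear independence for strong regularity of the usual system is well known; see [4]. The method of multipliers [14] and stabilized sequential quadratic programming [19] add a term $t(y-\bar y)$ to the constraints in (1.2). This preserves a solution if $\bar y$ is already one of its multipliers, so $\bar y$ must be updated and depends on $f$. Exact regularization [5], [8] selects a solution of a given problem when a parameter is below a threshold depending on that problem. The reformulation in [1] obtains Lipschitz continuity by tightening the feasible set, which can change the solution. In (1.3), one fixed term is exact for all $f$ and all $t$.

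The construction borrows several ideas. Continuous selections of optimal solutions go back to Walkup and Wets [18]. Finding one more large variable in each round is the method of Tardos [16]. Trying several thresholds so that one yields reliable bits is in the spirit of [3]. Diagonal weighting of a feedforward network to obtain a monotone problem appears in [9]. Small exact representations of piecewise linear functions, by networks of maximum operations or by differences of linear programs, are studied in [6], [7], [17], and the simulation of Boolean circuits by such networks is standard. Those papers represent a function of a given input. Here the input depends on the unknown $x$, and regularity must be proved for the coupled system.

## 2. Selectors and strong regularity

In this section we state conditions on $Q$ and derive their consequences. We write $\|\cdot\|$ for the Euclidean norm. Positive definite matrices are not assumed to be symmetric.

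Let $x_0$ solve (1.1), let $f$ be differentiable at $x_0$, and put $A:=f'(x_0)$. Following [10], (1.1) is *strongly regular* at $x_0$ if, for $p$ near zero, the inclusion

$$p\in f(x_0)+A(x-x_0)+\partial\psi_C(x)$$

has exactly one solution in a fixed neighborhood of $x_0$, and this solution is Lipschitzian in $p$.

Let $L$ be the subspace parallel to the face of $C$ on which $\langle f(x_0),\cdot\rangle$ is minimized. Let $L_0\subset L$ be the subspace parallel to the smallest face containing $x_0$. We say that the *Schur condition* holds at $x_0$ if

$$\langle u,Au\rangle>0\quad\text{for every nonzero }u\in L\text{ with }Au\perp L_0.\tag{2.1}$$

To explain the name, compress $A$ to $L$ and partition it according to $L_0$ and its orthogonal complement in $L$. Then (2.1) says exactly that the block $A_{11}$ on $L_0$ is nonsingular and that $A_{22}-A_{21}A_{11}^{-1}A_{12}$ is positive definite. Conditions on empty blocks are void. Robinson proved that, over any polyhedron, this condition implies strong regularity [10, Corollary 3.2].

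Let $K:=B^T\mathbf R^m_+$. For $v\in K$, let $Y(v)$ be the solution set of

$$\text{minimize }\langle b,y\rangle\quad\text{subject to }B^Ty=v,\ y\ge0.$$

By duality, $Y(v)$ is nonempty and the optimal value is $\sigma(v):=\sup_{x\in C}\langle v,x\rangle$. Outside $K$ the function $\sigma$ is infinite. If $v\in\partial\psi_C(x)$, then $Y(v)$ is the set of ordinary multipliers. An element of $Y(v)$ has *maximal support* if its support contains that of every other element. For $z=(y,h)$ we write $Gz:=B^Ty$.

**Definition.** A quadratic function $Q$ on $\mathbf R^N$, with Hessian $M$, is a *selector* for $(B,b)$ if

(i) $Q\ge0$ on $\mathbf R^N_+$;

(ii) $\langle\zeta,M\zeta\rangle>0$ for every nonzero $\zeta$ with $G\zeta=0$;

(iii) for each $v\in K$ there is a point $z=(y,h)\ge0$ such that $Q(z)=0$ and $y$ is an element of $Y(v)$ with maximal support.

By (ii) and Finsler's lemma, there is a $\gamma>0$ such that

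$$M+\gamma G^TG\ \text{ is positive definite}.\tag{2.2}$$

The point in (iii) is the unique minimizer of $Q$ on $\{z\ge0\mid Gz=v\}$, and we denote it by $z(v)$. The optimality conditions show that the graph of $z(\cdot)$ is a finite union of polyhedra. Being single valued on the convex set $K$, this map is Lipschitzian there [10, §3].

**Theorem 2.1.** *Let $Q$ be a selector for $(B,b)$.*

(a) *For every $f$ and every $t>0$, the pair $(x,z)$ solves (1.3) if and only if $x$ solves (1.1) and $z=z(-f(x))$.*

*Suppose further that $f$ is differentiable at a solution $x_0$ of (1.1), and put $z_0:=z(-f(x_0))$.*

(b) *If the Schur condition holds at $x_0$, then for all sufficiently small $t>0$ it holds for (1.3) at $(x_0,z_0)$. In particular, (1.3) is strongly regular there.*

(c) *If (1.3) is strongly regular at $(x_0,z_0)$ for some $t>0$, then (1.1) is strongly regular at $x_0$.*

**Proof.** (a) Fix $x$ and define

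$$\Phi(z):=\langle b-Bx,y\rangle+tQ(z).$$

The second relation in (1.3) says that $z$ is a stationary point of $\Phi$ on $\mathbf R^N_+$. For each $v\in K$ we have

$$\Phi(z(v))=\sigma(v)-\langle x,v\rangle=\min\{\Phi(z)\mid z\ge0,\ Gz=v\},\tag{2.3}$$

because $z(v)$ minimizes both terms of $\Phi$ on this set.

Suppose that $x$ solves (1.1), and let $v=-f(x)$. Then $\Phi\ge0$ on $\mathbf R^N_+$ and $\Phi(z(v))=0$. Hence $(x,z(v))$ solves (1.3).

Conversely, let $(x,z)$ solve (1.3), and put $v:=Gz=-f(x)$. By (2.2), the function

$$z'\mapsto\Phi(z')+\tfrac12t\gamma\|Gz'-v\|^2$$

is strictly convex. It has the same gradient as $\Phi$ at $z$, so $z$ is its unique minimizer on $\mathbf R^N_+$. Thus $z=z(v)$ by (2.3). Comparison with $z(v')$ gives

$$\sigma(v)-\langle x,v\rangle\le\sigma(v')-\langle x,v'\rangle+\tfrac12t\gamma\|v'-v\|^2\qquad(v'\in K).$$

Replace $v'$ by $v+s(v'-v)$, use the convexity of $\sigma$, divide by $s$ and let $s\downarrow0$. The result is $x\in\partial\sigma(v)$, which is equivalent to $v\in\partial\psi_C(x)$.

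(b) We regard (1.3) as a generalized equation over $\mathbf R^n\times\mathbf R^N_+$. Its derivative is

$$(u,\zeta)\mapsto(Au+G\zeta,\ -G^Tu+tM\zeta).$$

Write $z_0=(y_0,h_0)$. By strict complementarity in linear programming [15], the face defining $L$ contains a point at which every constraint outside the maximal support is slack. Therefore

$$L=\{u\mid B_iu=0\text{ whenever }(y_0)_i>0\},\tag{2.4}$$

where $B_i$ is the $i$th row of $B$. Also $\nabla Q(z_0)\ge0$, since $z_0$ minimizes $Q$ on the orthant. A constraint with $B_ix_0<b_i$ consequently remains slack in (1.3).

Suppose that the Schur condition for (1.3) fails along a sequence $t_k\downarrow0$. Then there are nonzero pairs $(u_k,\zeta_k)$ with

$$\begin{aligned}
&(\zeta_k)_i=0\quad\text{if }i\le m\text{ and }B_ix_0<b_i,\\
&Au_k+G\zeta_k=0,\\
&(G^Tu_k)_i=t_k(M\zeta_k)_i\quad\text{if }(z_0)_i>0,\\
&\langle u_k,Au_k\rangle+t_k\langle\zeta_k,M\zeta_k\rangle\le0.
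\end{aligned}\tag{2.5}$$

Normalize so that $\|u_k\|^2+t_k\|\zeta_k\|^2=1$, and pass to a subsequence on which $(u_k,\sqrt{t_k}\,\zeta_k)$ tends to a unit vector $(u,\zeta)$.

The second line of (2.5) gives $G\zeta=0$. The first two lines show that $Au_k$ is a combination of binding rows, so $Au\perp L_0$. Since $t_k\zeta_k\to0$, the third line and (2.4) give $u\in L$. The last line gives

$$\langle u,Au\rangle+\langle\zeta,M\zeta\rangle\le0.$$

By (2.1) and (ii), both terms are nonnegative and at least one is positive. This is a contradiction.

(c) Apply (a) to $f_p(x):=f(x_0)+A(x-x_0)-p$. The solutions $x$ of (1.1) for $f_p$ correspond to the solutions $(x,z(-f_p(x)))$ of (1.3) for $f_p$. Such a pair is near $(x_0,z_0)$ when $x$ is near $x_0$ and $p$ is near zero. Existence, local uniqueness and Lipschitz continuity therefore pass from the pair to $x$. ∎

When $A$ is positive definite there is an explicit range for $t$. Suppose that $\langle u,Au\rangle\ge\mu\|u\|^2$ for all $u$, with $\mu>0$. If $Au+G\zeta=0$ and $(u,\zeta)\ne0$, then $\zeta\ne0$, and (2.2) yields

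$$\langle u,Au\rangle+t\langle\zeta,M\zeta\rangle>(\mu-t\gamma\|A\|^2)\|u\|^2.$$

Thus (b) holds whenever $0<t\le\mu/(\gamma\|A\|^2)$.

For symmetric derivatives the Schur condition costs nothing. This is essentially Robinson's result in [12], and we include the short argument.

**Corollary 2.2.** *In the setting of Theorem 2.1, suppose that $f'(x_0)$ is symmetric. Then (1.1) is strongly regular at $x_0$ if and only if (1.3) is strongly regular at $(x_0,z_0)$ for all sufficiently small $t>0$.*

**Proof.** We need only show that strong regularity implies (2.1). The reduced form of the linearized problem is posed over the critical cone, which has span $L$ and lineality space $L_0$. By [10, Theorem A.4] it is uniquely solvable for every right-hand side. The homeomorphism theorem of [11] then says that the compressions of $A$ to the spans of the faces of this cone have determinants of one nonzero sign, an empty determinant being $1$.

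Choose a chain of faces from $L_0$ to the whole cone, with dimension increasing by one at each step, and an orthonormal basis adapted to the chain. The block $A_{11}$ is nonsingular. The leading principal minors of its Schur complement are ratios of the determinants just mentioned, so they are positive. Being symmetric, the Schur complement is positive definite. ∎

## 3. Construction of selectors

We now show that selectors exist and need not be too large. In this section and the appendix, $|\cdot|$ denotes the maximum norm and the matrix norm it induces. Define the condition number

$$\kappa(B):=|B^T|\,\max\frac{|y|}{|B^Ty|},$$

where the maximum is over nonzero $y$ whose support indexes linearly independent rows of $B$. For rational $B$, Cramer's rule bounds $\log\kappa(B)$ by a polynomial in the encoding length.

**Theorem 3.1.** *Every feasible real system $Bx\le b$ with $B\neq0$ has a selector for which $N$ is bounded by a fixed polynomial in $m$, $n$ and $\log\kappa(B)$. If $B$ and $b$ are rational, a rational selector can be computed in deterministic polynomial time.*

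The plan is to compute an element of $Y(v)$ by a sequence of complementarity problems, and then to encode the whole computation in one quadratic function.

Multiplying $(B,b)$ by a positive scalar does not change its selectors. We may therefore put $E:=B^T$, assume that $\frac12<|E|\le1$, and choose an integer $\kappa\ge1$ such that

$$|y|\le\kappa|Ey|\quad\text{whenever the support of }y\text{ is independent}.\tag{3.1}$$

Here a set of indices is *independent* if the corresponding columns of $E$ are linearly independent. For real data we take $\kappa=\lceil2\kappa(B)\rceil$, and for rational data we take a bound from Cramer's rule. "Polynomial size" will mean polynomial in $m$, $n$ and $\log\kappa$.

By a *cascade* with input $v$ we mean a finite sequence of linear complementarity problems

$$\xi_j\ge0,\qquad\eta_j=M_j\xi_j+a_j\ge0,\qquad\langle\xi_j,\eta_j\rangle=0,\tag{3.2}$$

where $M_j$ is a fixed positive definite matrix and $a_j$ is a linear function of $v,\xi_1,\dots,\xi_{j-1}$. Each problem is uniquely solvable. The *output* is a linear function of $v$ and the $\xi_j$, and the *size* is the total dimension of the $\xi_j$.

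A problem of size one computes $s_+:=\max\{s,0\}$. Hence cascades can compute maxima, minima, the norm $|\cdot|$, and

$$\operatorname{clip}(s;\alpha,\beta):=\min\{\max\{s,\alpha\},\beta\}.$$

**Lemma 3.2.** *Given a cascade, let $h$ collect the variables $(\xi_j,\eta_j)$. There is a quadratic form $Q_0(v,h)$ such that $Q_0(0,\cdot)$ is positive definite, $Q_0(v,h)\ge0$ for $h\ge0$, and $Q_0(v,h)=0$ when $h$ solves (3.2). For rational data it is computable in polynomial time.*

**Proof.** Let $\mu_j>0$ be a lower bound for the eigenvalues of the symmetric part of $M_j$, and put

$$q_j:=\|\eta_j-M_j\xi_j-a_j\|^2+\mu_j\langle\xi_j,\eta_j\rangle.$$

When $a_j=0$, writing $d=\eta_j-M_j\xi_j$ gives

$$q_j\ge\|d\|^2-\mu_j\|d\|\,\|\xi_j\|+\mu_j^2\|\xi_j\|^2,$$

so $q_j$ is then positive definite in $(\xi_j,\eta_j)$.

Take $Q_0:=\sum_j\varepsilon^{2j}q_j$. It is nonnegative for $h\ge0$ and vanishes at the solution of (3.2). Now set $v=0$ and use the variables $\varepsilon^j(\xi_j,\eta_j)$. In these variables the contribution of block $i$ to $a_j$ carries the factor $\varepsilon^{j-i}$. The form therefore differs by $O(\varepsilon)$ from a fixed positive definite block diagonal form, and it is positive definite for small $\varepsilon>0$. For rational data, the least eigenvalue of the block diagonal form and the constant in $O(\varepsilon)$ have bounds of polynomial encoding length, so $\varepsilon$ can be chosen of polynomial length. ∎

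We next turn to linear programs with unique solutions. An *elementary vector* is a nonzero vector in $\ker E$ with minimal support. A vector $g$ *conforms* to $d$ if $g_id_i>0$ whenever $g_i\ne0$. Every vector in $\ker E$ is a sum of elementary vectors conforming to it [13].

Call $w\in\mathbf R^m$ *admissible* if $\langle w,g\rangle\ne0$ for every elementary vector $g$, and $\langle w,g\rangle>0$ when in addition $g\ge0$. For such $w$ and for $r\in K$, the problem

$$\text{minimize }\langle w,y\rangle\quad\text{subject to }Ey=r,\ y\ge0\tag{3.3}$$

is feasible and bounded. Scale $w$ so that $\sum_i|w_i|\le1$, and choose $\omega\in(0,1]$ with $|\langle w,g\rangle|\ge\omega|g|$ for all elementary vectors $g$.

**Lemma 3.3.** *Let $w$ be admissible and $r\in K$. Then (3.3) has a unique solution $\Lambda(r)$, whose support is independent. Moreover:*

(a) *$|\Lambda(r)-\Lambda(r')|\le\kappa|r-r'|$ for all $r'\in K$.*

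(b) *If $y\ge0$ has support contained in that of $\Lambda(r)$, then $\Lambda(Ey)=y$.*

(c) *For $\varepsilon>0$, the minimizer $\tilde y$ on $\mathbf R^m_+$ of*

$$\tfrac12\|Ey-r\|^2+\varepsilon|r|\langle w,y\rangle+\tfrac12\varepsilon^2\|y\|^2$$

*satisfies $|\tilde y-\Lambda(r)|\le(m+2)\varepsilon\kappa^2|r|/\omega$.*

**Proof.** Let $y$ and $y'$ be optimal for $r$ and $r'$, and put $d=y'-y$. If an elementary vector $g$ conformed to $d$, then $y+sg$ and $y'-sg$ would be feasible for small $s>0$. This would force $\langle w,g\rangle=0$, so there is no such $g$. The polyhedron of vectors $d'$ that conform to $d$ and satisfy $Ed'=r'-r$ is therefore bounded. Its vertices have independent supports, and (3.1) gives $|d|\le\kappa|r'-r|$. This proves uniqueness and (a). A unique solution is a vertex, so its support is independent. Assertion (b) follows from complementary slackness.

For (c), the case $r=0$ is trivial, and by homogeneity we may assume that $|r|=1$. Put $y=\Lambda(r)$ and $s=|E\tilde y-r|$. The vector $\tilde y-\Lambda(E\tilde y)$ is a sum of elementary vectors conforming to it, and each has positive cost by the optimality of $\Lambda(E\tilde y)$. Its cost is thus at least $\omega|\tilde y-\Lambda(E\tilde y)|$. Together with (a), this gives

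$$\langle w,\tilde y-y\rangle\ge\omega|\tilde y-y|-2\kappa s.$$

Comparing the objective values at $\tilde y$ and $y$, and using $|y|\le\kappa$, we obtain

$$\varepsilon\omega|\tilde y-y|\le\tfrac12\varepsilon^2m\kappa^2+2\varepsilon\kappa s-\tfrac12s^2\le(m+2)\varepsilon^2\kappa^2.\qquad∎$$

Once $|r|$ is known, $\tilde y$ is computed by one problem of the form (3.2), with matrix $E^TE+\varepsilon^2I$. To make the answer exact, we must solve a linear system on a set of columns that depends on the input. The next lemma, proved in the appendix, does this. We write $\mathbf 1_J$ for the indicator vector of $J$.

**Lemma 3.4.** *There is a cascade of polynomial size, with inputs $r\in\mathbf R^n$, $\tau\in\mathbf R$ and $\beta\in\mathbf R^m$, having the following property. For each independent set $J$ there is a matrix $S_J$ such that*

$$|S_J|\le4\kappa,\qquad S_JEy=y\quad\text{for all }y\text{ supported in }J,$$

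*and the output is $S_Jr$ whenever $|r|\le\tau$ and $\beta=\tau\mathbf 1_J$. For rational $E$ the cascade is computable in polynomial time.*

A cascade is continuous in its input, so it cannot always produce a vector $\beta$ of the required form. In the next proof we try several candidates and combine them so that the bad ones do no harm.

**Proposition 3.5.** *For admissible $w$ there is a cascade of polynomial size whose output is $\Lambda(v)$ for every $v\in K$. The size bound is independent of $w$. For rational $E$ and $w$ the cascade is computable in polynomial time.*

**Proof.** Put $\theta:=1/(12\kappa^2)$ and $\delta:=\theta/(m+3)$. One *round* takes $r\in K$ and proceeds as follows.

1. Compute $\tau=|r|$. Using Lemma 3.3(c), compute $\tilde y$ with $|\tilde y-\Lambda(r)|\le\delta\tau$.
2. For $k=1,\dots,m+1$, put $\beta^k_i=\operatorname{clip}(\tilde y_i/\delta-k\tau;\,0,\tau)$. Let $u^k$ be the output of Lemma 3.4 for the input $(r,\tau,\beta^k)$.
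3. Put $y^k_i=\operatorname{clip}(u^k_i;\,0,\kappa\beta^k_i)$, $\ e_k=|r-Ey^k|$, and $e=\min_ke_k$.
4. Put $\ell_i=\big(\max_k\{y^k_i-\kappa e_k\}-e\big)_+$ and $r'=r-E\ell$.

This is a cascade of polynomial size. If $r=0$ it gives $\ell=0$ and $r'=0$. Suppose that $r\ne0$, and write $y=\Lambda(r)$, so that $\tau\le|y|\le\kappa\tau$.

We first show that the round splits off part of $y$ exactly. If $\beta^k_i>0$, then $\tilde y_i>\delta\tau$ and hence $y_i>0$. Thus each $y^k$ is nonnegative with support contained in that of $y$, whatever $u^k$ may be. Parts (a) and (b) of Lemma 3.3 give $|y^k-y|\le\kappa e_k$. The maximum in step 4 therefore lies between $y_i-2\kappa e$ and $y_i$. It follows that $y':=y-\ell$ satisfies

$$\min\{y_i,e\}\le y'_i\le\min\{y_i,3\kappa e\}.\tag{3.4}$$

Since $r'=Ey'$, another use of Lemma 3.3(b) shows that

$$r'\in K,\qquad\Lambda(r)=\ell+\Lambda(r'),\qquad|r'|\le3\kappa e.\tag{3.5}$$

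Next we show that the round makes progress. Call an index $i$ *large for $r$* if $\Lambda(r)_i\ge\theta|r|$. We claim that if $r'\ne0$, then $r'$ has more large indices than $r$.

The inequality $0<\beta^k_i<\tau$ holds only if $k\delta\tau<\tilde y_i<(k+1)\delta\tau$. For each $i$ this happens for at most one $k$. Hence some $k$ has $\beta^k=\tau\mathbf 1_J$ for a set $J$. This set lies in the support of $y$, so it is independent. It contains every large index, because $y_i\ge\theta\tau$ implies $\tilde y_i\ge(m+2)\delta\tau$.

Let $\mu$ be the largest $y_i$ with $i\notin J$, or zero if there is no such index. Then $\mu<\theta\tau$. For the chosen $k$ we have $u^k=S_JEy$, so $|u^k_i-y_i|\le4\kappa\mu$ for $i\in J$. Clipping to $[0,\kappa\tau]$ does not increase this error, and for $i\notin J$ we have $y^k_i=0$. Consequently

$$e\le e_k\le|y^k-y|\le4\kappa\mu.$$

If $r'\ne0$, then $e>0$ and so $\mu>0$. By (3.4) and (3.5), every $i$ with $y_i\ge\mu$ satisfies

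$$y'_i\ge\min\{\mu,e\}\ge\frac e{4\kappa}\ge\theta|r'|.$$

These indices include all that were large for $r$, together with one that was not. This proves the claim.

Every nonzero $r\in K$ has at least one large index. Starting from $r=v$, the residual is therefore zero after $m$ rounds. By (3.5), $\Lambda(v)$ is the sum of the $m$ vectors $\ell$.

For rational data, elementary vectors can be scaled to integer vectors of polynomial encoding length. Hence $\omega$, and the number $\varepsilon$ used in step 1, can be chosen of polynomial length. ∎

**Proof of Theorem 3.1.** Since $C$ is nonempty, $\langle b,g\rangle\ge0$ for every $g\ge0$ in $\ker E$. Choose $y^0$ of maximal support in the cone

$$\{g\ge0\mid Eg=0,\ \langle b,g\rangle=0\}.$$

Put $\alpha_i=1$ if $y^0_i=0$, and $\alpha_i=0$ otherwise. With $\mathbf e_j$ denoting the unit vectors, define

$$w^i:=b-\varepsilon\alpha_i\mathbf e_i+\sum_{j=1}^m\varepsilon^{j+1}\mathbf e_j\qquad(i=1,\dots,m).$$

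For small $\varepsilon>0$ and every elementary vector $g$, the sign of $\langle w^i,g\rangle$ is that of the first nonzero entry of

$$(\langle b,g\rangle,\ -\alpha_ig_i,\ g_1,\dots,g_m).$$

If $g\ge0$ and $\langle b,g\rangle=0$, then $\alpha_ig_i=0$ by the choice of $y^0$. Thus $w^i$ is admissible.

Let $\Lambda^i$ be the corresponding solution map. Any other feasible point differs from $\Lambda^i(v)$ by a sum of elementary vectors of positive $w^i$-cost. It follows that $\Lambda^i(v)\in Y(v)$, and that it maximizes $y_i$ on $Y(v)$ when $\alpha_i=1$. Therefore

$$y^0+\frac1m\sum_{i=1}^m\Lambda^i(v)\tag{3.6}$$

is an element of $Y(v)$ with maximal support.

By Proposition 3.5, the second term of (3.6) is the output of a cascade of polynomial size. Write this output as a linear function $Z(v,h)$ of the input and the cascade variables. Let $Q_0$ be given by Lemma 3.2, and define

$$Q(y,h):=Q_0(Ey,h)+\|y-y^0-Z(Ey,h)\|^2.$$

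Property (i) of a selector is immediate. On $\ker G$ the quadratic part of $Q$ is

$$Q_0(0,h)+\|y-Z(0,h)\|^2,$$

which is positive definite, so (ii) holds. For (iii), let $h$ solve the cascade with input $v$ and let $y$ be (3.6).

For rational data, $y^0$ is found by linear programming and $\varepsilon$ can be chosen of polynomial length. The coefficients of the assembled cascade arise by composing polynomially many rational linear maps of polynomial length, so they too are computable in polynomial time. ∎

We do not know whether the dependence of $N$ on $\log\kappa(B)$ can be removed.

## 4. Applications and examples

We begin with linear programming. If a linear program over $C$ has a unique solution, then $L=\{0\}$ and (2.1) is void. The system (1.3) is therefore strongly regular for small $t$, however degenerate the optimal vertex may be.

Next consider the nonlinear program

$$\text{minimize }\varphi(x)\quad\text{subject to }g_i(x)\le0\ (i\in I),\quad g_i(x)=0\ (i\notin I),\quad Bx\le b,$$

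with finitely many twice differentiable functions. Put $\mathcal L(x,\lambda):=\varphi(x)+\langle\lambda,g(x)\rangle$ and $U:=\{\lambda\mid\lambda_i\ge0\text{ for }i\in I\}$. The optimality conditions are

$$0\in\begin{bmatrix}\nabla_x\mathcal L(x,\lambda)\\-g(x)\end{bmatrix}+\partial\psi_{C\times U}(x,\lambda).\tag{4.1}$$

A selector for $(B,b)$ is also a selector for the inequalities defining $C\times U$, because the multipliers of the sign constraints are uniquely determined. We obtain a version of [10, Theorem 4.1] in which the linear constraints need not be independent.

**Corollary 4.1.** *Let $(x_0,\lambda_0)$ solve (4.1). Define $L$ and $L_0$ for $C$, with $\nabla_x\mathcal L(x_0,\lambda_0)$ in place of $f(x_0)$. Suppose that the derivatives of the binding constraints $g_i$, restricted to $L_0$, are linearly independent. Suppose also that $\nabla^2_{xx}\mathcal L(x_0,\lambda_0)$ is positive definite on*

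$$\{u\in L\mid g_i'(x_0)u=0\text{ if }i\notin I\text{ or }(\lambda_0)_i>0\}.$$

*Then the system (1.3) formed from (4.1) is strongly regular at the corresponding solution for all small $t>0$.*

**Proof.** We verify (2.1) for (4.1). A pair $(u,\nu)$ tested in that condition has $u$ in the displayed subspace, has $\nu_i=0$ for the nonbinding constraints, and satisfies

$$\nabla^2_{xx}\mathcal L\,u+g'(x_0)^T\nu\perp L_0.$$

The quadratic form equals $\langle u,\nabla^2_{xx}\mathcal L\,u\rangle$, which is positive unless $u=0$. If $u=0$, the independence assumption gives $\nu=0$. ∎

The dual of a strictly convex quadratic program has a singular Hessian when the rows of $B$ are dependent. A selector removes the singularity without changing the optimal value or the primal solution.

**Corollary 4.2.** *Let $H$ be symmetric and positive definite, let $Q$ be a selector, and let $0<t\le1/(\gamma\|H\|)$. For every $c\in\mathbf R^n$,*

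$$\max_{x\in C}\Big\{\langle c,x\rangle-\tfrac12\langle x,Hx\rangle\Big\}=\min_{z\ge0}\Big\{\tfrac12\langle c-Gz,H^{-1}(c-Gz)\rangle+\langle b,y\rangle+tQ(z)\Big\}.$$

*The problem on the right has a positive definite Hessian, and the solutions are related by $x=H^{-1}(c-Gz)$.*

**Proof.** Without the term $tQ$, the equality is ordinary duality. That term is nonnegative, and it vanishes at the dual solution $z(c-Hx)$, where $x$ is the primal solution. The Hessian $G^TH^{-1}G+tM$ dominates $t(M+\gamma G^TG)$, so this dual solution is the only minimizer. ∎

A polyhedron with exponentially many facets may have a short description as a projection. The auxiliary variables of such a description are a second source of nonuniqueness, and selectors remove this one as well. Suppose that

$$C=\{Hy\mid Dy=d,\ y\ge0\}\ne\emptyset,$$

with rational data and $H\ne0$. Let $Q$ be a selector for the matrix $[D^T\ H^T]$ and the right-hand side zero. Put $P:=\{z=(y,h)\ge0\mid Dy=d\}$ and $\bar Hz:=Hy$, and consider

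$$0\in\bar H^Tf(\bar Hz)+t\nabla Q(z)+\partial\psi_P(z).\tag{4.2}$$

**Theorem 4.3.** *For every $t>0$, the map $\bar H$ is a bijection from the solutions of (4.2) onto those of $0\in f(x)+\partial\psi_C(x)$. If $f$ is differentiable at a solution $x_0$ and the Schur condition holds there, then it holds at the corresponding solution of (4.2) for all small $t>0$.*

**Proof.** For $x\in C$, write $z[x]:=z((d,x))$. If $-f(x)\in\partial\psi_C(x)$, then $z[x]$ minimizes both $\langle f(x),\bar H\,\cdot\rangle$ and $Q$ on $P$, so it solves (4.2).

Conversely, let $z$ solve (4.2) and put $x=\bar Hz$. By (2.2), $z$ is the unique minimizer on $P$ of

$$z'\mapsto\langle f(x),\bar Hz'\rangle+tQ(z')+\tfrac12t\gamma\|\bar Hz'-x\|^2.$$

Comparison with $z[x]$ gives $z=z[x]$. Comparison with $z[x+s(x'-x)]$ as $s\downarrow0$ gives $\langle f(x),x'-x\rangle\ge0$ for all $x'\in C$.

Let $\tilde L$ and $\tilde L_0$ be the subspaces in the Schur condition for (4.2) at $z_0=z[x_0]$. Both $\langle f(x_0),\bar H\,\cdot\rangle$ and $\langle\nabla Q(z_0),\cdot\rangle$ are minimized on $P$ at $z_0$. Hence $\bar H\tilde L\subset L$.

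If $u\in L_0$ is small, the points $x_0\pm u$ have feasible preimages $y^\pm$. Their midpoint is a preimage of $x_0$, so by maximality their supports lie in that of $z_0$. Thus $\frac12(y^+-y^-,0)\in\tilde L_0$, and $L_0\subset\bar H\tilde L_0$.

Suppose that the Schur condition fails for $t_k\downarrow0$, with test vectors $\zeta_k\ne0$. Put $u_k=\bar H\zeta_k$. Then

$$\bar H^TAu_k+t_kM\zeta_k\perp\tilde L_0,\qquad\langle u_k,Au_k\rangle+t_k\langle\zeta_k,M\zeta_k\rangle\le0,\qquad G\zeta_k=(0,u_k).$$

Normalize and pass to the limit as in the proof of Theorem 2.1(b). We obtain a nonzero pair $(u,\zeta)$ with $u\in L$, $Au\perp L_0$, $G\zeta=0$ and $\langle u,Au\rangle+\langle\zeta,M\zeta\rangle\le0$. This contradicts (2.1) and (ii). ∎

Applying Theorems 2.1 and 3.1 to $P$, with a second small parameter, now gives a complementarity system whose size is polynomial in the encoding length of $(H,D,d)$. It is exact for every $f$, and strongly regular at a given solution under the Schur condition.

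We return to the example of [10, (4.11)], which minimizes $\eta+\frac12x_1$ subject to

$$x_1\le\eta,\qquad x_2\le\eta,\qquad-x_1\le\eta,\qquad-x_2\le\eta.$$

The solution is the origin, and its multipliers form the segment

$$\big(s,\ \tfrac14-s,\ \tfrac12+s,\ \tfrac14-s\big),\qquad0\le s\le\tfrac14.$$

The kernel of $B^T$ is spanned by $(1,-1,1,-1)$. The function $Q(y)=y_1y_3$ has all the properties of a selector except maximality of the support, which was not used in proving Theorem 2.1(a). The resulting system is therefore exact for every $f$. It differs from (1.2) only in that the first and third slacks become

$$\eta-x_1+ty_3\qquad\text{and}\qquad\eta+x_1+ty_1.$$

For the given objective its only solution has $y=(0,\frac14,\frac12,\frac14)$, and the first slack is $t/2>0$. The other three constraints have independent rows and positive multipliers. The reduced form is thus a nonsingular system of equations, and the system is strongly regular for every $t>0$.

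Our last example shows that additional variables cannot always be avoided, even if a nonsymmetric matrix $M$ is allowed. Let $B$ have the six rows $(1,i,i^2,i^3,i^4)$, $i=1,\dots,6$, and let $b=0$. Then $C$ is the cone of polynomials of degree at most four that are nonpositive at $1,\dots,6$. Suppose that $v\in\partial\psi_C(x)$ holds exactly when there is a $y$ with

$$v=B^Ty,\qquad0\in q-Bx+My+\partial\psi_{\mathbf R^6_+}(y).$$

For $i\ne j$, the polynomial $p_{ij}(s)=(s-i)^2\big(\frac12-(s-j)^2\big)$ is zero at $i$, positive at $j$, and negative at the other four points.

The value $v=0$ forces $y=0$, so $C=\{x\mid Bx\le q\}$. Hence $q\ge0$, and small positive multiples of the $p_{ij}$ show that $q=0$. The value $v=B_i^T$ forces $y=\mathbf e_i$, as one sees by pairing with $(s-i)^2$. Thus

$$\{x\in C\mid B_ix=0\}=\{x\mid Bx\le M\mathbf e_i,\ B_ix=M_{ii}\}.$$

The origin belongs to this set, so $M_{ii}=0$ and $M_{ji}\ge0$. If $M_{ji}>0$, a small positive multiple of $p_{ij}$ belongs to the right side but not to the left. Therefore $M=0$. The only exact system of this form is the ordinary one, and its six rows in $\mathbf R^5$ are dependent.

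## Appendix. Solving a linear system on a variable set of columns

We prove Lemma 3.4. A Boolean circuit will supply an approximate left inverse for the chosen columns, and one further complementarity problem will remove the error exactly. We use the standard fact that a polynomial-time algorithm can be converted, in polynomial time, into a Boolean circuit for inputs of a given length [2].

Choose an even integer $p\ge2$, with $p=O(\log(2mn\kappa))$, such that

$$2^{p/2}\ge\max\{12\kappa^2,\ 32m(m+n)p\},\tag{A.1}$$

and put $\rho=2^{-p}$. Truncate the entries of $E$ toward zero to multiples of $\rho^2$. This gives

$$E=E^0+\rho E^1,\qquad|E^0|\le1,\qquad|E^1|\le1.$$

*The approximate inverse.* Let $J$ be independent, and let $I_J$ be the diagonal matrix with diagonal $\mathbf 1_J$. For $y$ supported in $J$, (3.1) and $\kappa\rho\le\frac12$ give $|y|\le2\kappa|E^0y|$. Applying the Hahn–Banach theorem to each coordinate, we find a matrix $X'$, with zero rows outside $J$, such that

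$$X'E^0I_J=I_J,\qquad|X'|\le2\kappa.$$

Such a matrix can be computed from $J$, $E^0$ and $\kappa$ by linear programming. Truncate its entries toward zero to multiples of $\rho^2$, and call the result $X$. Define

$$R:=I_J-XE^0I_J,\qquad T:=I_J-XEI_J=R-\rho XE^1I_J.$$

Then $|X|\le2\kappa$, $|R|\le\rho$, and $|T|\le3\kappa\rho\le\frac12$. The matrix

$$S_J:=(I-T)^{-1}X$$

has norm at most $4\kappa$ and zero rows outside $J$. For $y$ supported in $J$ we have $XEy=(I-T)y$, so $S_JEy=y$.

Now put

$$W:=4\kappa\,[\,R\ \ -\rho X\,],\qquad V:=\frac1{4\kappa}\begin{bmatrix}I\\E^1\end{bmatrix}.$$

If $|r|\le\tau$, the vector $u=S_Jr$ satisfies

$$u=Xr+WVu,\qquad|Vu|\le\tau.\tag{A.2}$$

The matrix $V$ does not depend on $J$. The entries of $W$ are multiples of $\rho^4$, and their magnitude is at most $12\kappa^2\rho\le2^{-p/2}$. We can therefore write

$$W_{ij}=\sum_{s=p/2}^{4p}2^{-s}(a_{ijs}-a'_{ijs}),\qquad a_{ijs},a'_{ijs}\in\{0,1\}.\tag{A.3}$$

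The entries of $X$ have similar expansions with $O(p)$ digits. A Boolean circuit of polynomial size computes all these digits from $\mathbf 1_J$. Its output for dependent $J$ is immaterial.

*Multiplication by digits.* Represent a bit $a$ by the real number $\tau a$. Conjunction, disjunction and negation then become minimum, maximum and subtraction from $\tau$. A cascade of polynomial size thus computes $\tau a$, for each digit $a$, from $\tau$ and $\beta=\tau\mathbf 1_J$. Furthermore,

$$a\chi=(\chi+\tau a)_+-(\chi-\tau a)_+-\tau a\qquad\text{if }a\in\{0,1\}\text{ and }|\chi|\le\tau.\tag{A.4}$$

Using (A.4) with the digits of $X$ and the components of $r$, the cascade computes $Xr$.

*The exact correction.* Expand the equation in (A.2) by (A.3), and replace each product of a digit and a component of $Vu$ by the right side of (A.4). Let $\xi$ be the vector of the positive parts that occur. Its dimension $k$ is at most $16m(m+n)p$. The resulting equations have the form

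$$u=u_0+\Gamma\xi,\qquad\xi=(\hat Vu+d_0)_+.\tag{A.5}$$

Here $u_0$ and $d_0$ are linear in quantities already computed. The matrices $\Gamma$ and $\hat V$ do not depend on $J$. Each entry of $\Gamma$ has magnitude at most $2^{-p/2}$, and each row of $\hat V$ is a row of $V$.

Eliminating $u$ turns (A.5) into a linear complementarity problem for $\xi$ with matrix $I-\hat V\Gamma$. The entries of $\hat V\Gamma$ have magnitude at most $2^{-p/2}$, so by (A.1) its spectral norm is at most $k2^{-p/2}\le\frac12$. The matrix is therefore positive definite, and this problem can be appended to the cascade. We take $u$ as the output.

For the inputs specified in the lemma, (A.2) and (A.4) show that $u=S_Jr$ gives a solution of (A.5). By uniqueness it is the output. The size is polynomial, and for rational $E$ every step of the construction takes polynomial time. ∎
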